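# How Many States Does a Ball of Strings Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The strings within edit distance $r$ of a centre of length $n$ form a ball. Dynamic programming gives a deterministic automaton for it with $O((n+r)9^r)$ states. Becerra-Bonache, de la Higuera, Janodet and Tantini conjectured in 2008 that $\Omega(2^r n)$ states are necessary in the worst case. We determine the true base of the exponential. Over arbitrary finite alphabets and for $n\ge 5r^2$, the largest minimal automaton has $n\cdot 3^{4r/3+o(r)}$ states, where $3^{4/3}\approx 4.327$. The upper bound holds for every centre and every alphabet, and alphabets of sufficiently large constant size approach it. Over two letters and in the same range of $n$, we obtain a lower bound with any base below $(3+\sqrt5)/2\approx 2.618$, which proves the conjecture. The same methods apply to Ukkonen's automaton for approximate matching of a pattern of length $m$. In the worst case over alphabets and error thresholds, it has $3^{2m/3+o(m)}$ states, whereas the classical bound is $3^m$.

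**Keywords:** edit distance, balls of strings, Levenshtein automata, state complexity, approximate string matching

## 1. Introduction

Suppose that someone spells out a long word, and you must say at the end whether they made at most $r$ mistakes. You have the correct word in front of you, but you hear each letter only once. What do you need to remember? If mistakes are substitutions, your position and a counter are enough. If letters may also be dropped or added, you must keep several explanations alive at once.

The textbook solution remembers the distance from what was heard to each prefix of the word. About $2r$ of these distances matter, and neighbouring ones differ by $-1$, $0$ or $1$. This allows about $9^r$ situations at each position. How many of them can really occur?

Becerra-Bonache et al. (2008) met this question when choosing how a learner should represent a ball of strings $B_r(o)$. Deterministic finite automata (DFA) are the usual representation in grammatical inference, but they appeared to be much too large. Their Conjecture 4 asserts that the minimal DFA has $\Omega(2^r|o|)$ states in the worst case.

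The first goal of this paper is to find the exact exponential rate, which turns out to be $3^{4/3}$. Every ball, over every alphabet, has a DFA with at most $(|o|+1)\,3^{4r/3+o(r)}$ states (Theorem 6). For each $\varepsilon>0$, there is a fixed alphabet over which some balls need $|o|\,3^{(4/3-\varepsilon)r}$ states, for all large $r$ and all lengths $|o|\ge5r^2$ (Theorem 10). Informally, three entries of the dynamic programming vector can store two ternary digits and no more.

The second goal is to prove the conjecture on the smallest alphabet where it can hold. With two letters, large $r$ and $|o|\ge5r^2$, we obtain any base below $(3+\sqrt5)/2$ (Theorem 11).

Section 2 discusses earlier work and the ideas of the proofs. Definitions are in Section 3. Section 4 proves the upper bounds: after some technical results (4.1), we show that a rich family of vectors forces the input letters (4.2), count the vectors (4.3), and handle long centres (4.4). Section 5 proves the lower bounds: we turn vectors into states (5.1), and then treat large alphabets (5.2 and 5.3) and two letters (5.4). We conclude in Section 6.

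## 2. Motivations and Related Work

### 2.1 Why Count the States?

Automata for balls, often called Levenshtein automata, are used to search dictionaries for corrections (Schulz and Mihov, 2002) and to count the strings in a ball (Touzet, 2016). A close relative, due to Ukkonen (1985b), finds approximate occurrences of a pattern in a text. Size is the main obstacle to using these automata with many errors (Navarro, 1997).

Size also matters for learning. The algorithm of Angluin (1987) outputs the minimal DFA. A lower bound on that DFA limits every exact learner that uses this representation, whatever queries it may ask.

### 2.2 What Was Known?

The three possible increments give $O((n+r)9^r)$ states for a ball with a centre of length $n$, and $3^m$ states for Ukkonen's automaton. Other bounds for the latter are better when the threshold is small compared with $m$; see the survey of Navarro (2001). The constructions of Schulz and Mihov (2002) and Touzet (2016) use a stock of states that serves all centres at once. We know of no earlier bound for a single arbitrary centre with a base below $9$ for balls, or below $3$ for Ukkonen's automaton with an arbitrary threshold.

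The closest lower bound that we know is due to Li and Zheng (2021). They prove that comparing a streamed string with a fixed one, with threshold $r$, takes $\Omega(\min(r,|\Sigma|))$ bits. This gives $2^{\Omega(r)}$ states when the alphabet grows with $r$. They also prove a linear space bound over two letters for the longest common subsequence. These results do not identify the base. Ng, Rappaport and Salomaa (2015) determine the state complexity of neighbourhoods of regular languages under additive distances. Their worst case ranges over languages and distances, so it does not settle the case of one string.

### 2.3 Where Does the Constant Come From?

Compare the centre $100100100\cdots$ with the input $0\#0\#0\#\cdots$, where $\#$ is a foreign letter. We shall see that two entries out of every three are simply carried along, with arbitrary differences in $\{-1,0,1\}$. A few rare letters allow us to write in these entries. This gives $3^{2/3}$ possibilities per entry, over $2r$ entries.

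Denser storage can survive: the centre $000\cdots$ carries every entry along while the input is $000\cdots$. But the input then has no choices to make, so nothing can be written. The upper bound rests on showing that this is always the case. Above the density $3^{2/3}$, at most one letter preserves what is stored.

## 3. Definitions

### 3.1 Balls of Strings

For a string $x$, we write $x_i$ for its $i$th letter, $x[i]$ for its prefix of length $i$, and $|x|_c$ for the number of occurrences of $c$. The *edit distance* $d(x,y)$ is the least number of insertions, deletions and substitutions turning $x$ into $y$. It is unchanged when a common prefix or suffix is removed. Let
$$B_r(o)=\{x\in\Sigma^*:d(x,o)\le r\}.$$
Let $S_q(n,r)$ be the largest number of states of the minimal DFA of $B_r(o)$ when $|\Sigma|=q$ and $|o|=n$.

Throughout, $\theta=3^{2/3}\approx2.080$, so $\theta^3=9$. For a condition $P$, the bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.

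### 3.2 Profiles

Fix a centre $o$ of length $m$, and call $0,\dots,m$ the *columns*. An integer sequence is *Lipschitz* if consecutive terms differ by at most $1$. A *profile* is a Lipschitz sequence $f(0),\dots,f(m)$. Given a parameter $\kappa\in\{0,1\}$, a letter $c$ acts on profiles by $(f\cdot c)(0)=f(0)+\kappa$ and
$$(f\cdot c)(j)=\min\{f(j)+1,\ (f\cdot c)(j-1)+1,\ f(j-1)+[c\ne o_j]\}.\tag{1}$$
Strings act letter by letter.

The *profile of $x$* is $f_0\cdot x$, where $f_0(j)=j$. For $\kappa=1$, its entries are $d(x,o[j])$. For $\kappa=0$, entry $j$ is the least distance from $o[j]$ to a suffix of $x$. The following facts are classical (see Ukkonen, 1985a).

**Proposition 1** *The map $f\mapsto f\cdot c$ sends profiles to profiles and preserves the pointwise order. For $j\ge1$, we have $(f\cdot c)(j)\ge f(j-1)$, with equality if $c=o_j$. If $\#$ does not occur in $o$, then for $j\ge t$,*
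$$(f\cdot\#^t)(j)=t+\min_{j-t\le u\le j}f(u).$$

**Proof** Monotonicity and the inequality follow from (1) by induction on $j$. The Lipschitz property follows from (1) and $(f\cdot c)(j-1)\le f(j-1)+1\le(f\cdot c)(j)+1$. Another induction on $j$ gives $(f\cdot\#)(j)=1+\min\{f(j-1),f(j)\}\ge f(j)$, which we iterate. ∎

### 3.3 Automata

Given $r$, a column $j$ is *live* if $f(j)\le r$. The *truncation* of $f$ is $\min(f,r+1)$. The truncation of $f\cdot c$ depends only on $c$ and the truncation of $f$. Hence the truncated profiles of strings are the states of a DFA, which accepts when column $m$ is live.

For $\kappa=1$, this DFA recognizes $B_r(o)$. For $\kappa=0$, it is Ukkonen's automaton. We write $U_q(m,r)$ for the largest number of states of the latter over patterns of length $m$ on $q$ letters.

## 4. Bounding the Number of States

### 4.1 Technicalities

Fix $o$, $\kappa$, any initial profile $f_0$ and a string $x$ of length $\ell$. Put $f_i=f_0\cdot x[i]$. The *edit graph* has a vertex $(i,j)$ for each row $0\le i\le\ell$ and each column $j$. It has three kinds of edges:

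- horizontal edges between $(i,j-1)$ and $(i,j)$, in both directions, of cost $1$;
- vertical edges from $(i-1,j)$ to $(i,j)$, of cost $1$, or $\kappa$ if $j=0$;
- diagonal edges from $(i-1,j-1)$ to $(i,j)$, of cost $[x_i\ne o_j]$.

Let $A_i(u,j)$ be the distance from $(i,u)$ to $(\ell,j)$. The *table* $A_i$ depends on $x$ only through $x_{i+1}\cdots x_\ell$, and it is Lipschitz in each variable. Since profiles are Lipschitz, leftward edges never improve on (1). Thus
$$f_\ell(j)=\min_u\{f_i(u)+A_i(u,j)\}.\tag{2}$$

The graph is planar. So for $u<u'$ and $j<j'$, a path from $(i,u)$ to $(\ell,j')$ meets every path from $(i,u')$ to $(\ell,j)$. Exchanging their ends gives the well-known *Monge inequality* (Apostolico et al., 1990; Tiskin, 2008):
$$A_i(u,j)+A_i(u',j')\le A_i(u,j')+A_i(u',j).$$

#### 4.1.1 Types and Spans

Fix an interval $J=[j_0,j_1]$ of at most $b$ columns. For a table $A$, write $A(u)$ for the vector $(A(u,j))_{j\in J}$. A *shift* of a vector is obtained by adding an integer constant, and a *type* is a vector up to shifts. The *tilt* of $g$ is $\rho(g)=g(j_0)-g(j_1)$. It depends only on the type.

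For $u<u'$, the Monge inequality says that $A(u')-A(u)$ is nonincreasing on $J$. Consequently,
$$0\le\rho(A(u'))-\rho(A(u))\le2(u'-u),\tag{3}$$
and two columns of a table have the same type exactly when they have the same tilt.

The *span* $M$ of a set of vectors is its closure under shifts and pointwise minima. We write $|M|$ for its number of types. A vector $g\in M$ is *irreducible* if, whenever $g$ is the minimum of finitely many members of $M$, it equals one of them. The first assertion below is standard in min-plus algebra (Butkovič et al., 2007).

**Lemma 2** *Let $M$ be the span of $\{A(u):u\in U\}$. Its irreducible types occur among these vectors and span $M$. List them as $\tau_1,\dots,\tau_k$ by increasing tilt, and put $s_p=\rho(\tau_{p+1})-\rho(\tau_p)$. Then $1\le s_p<2b$ and*
$$|M|\le\prod_{p<k}(s_p+1).$$

**Proof** By definition, an irreducible type occurs in every spanning set. Conversely, let $g$ belong to a minimal spanning set, and suppose that it is a minimum of vectors of $M$ different from $g$. Expand these as minima of shifted generators. Any shift of $g$ that appears is strictly above $g$ and can be discarded. So the other generators span $g$, a contradiction.

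Choose a representative of each $\tau_p$. Every $g\in M$ equals $\min_p(\tau_p+c_p)$, where $c_p=\max_j(g(j)-\tau_p(j))$. The difference $c_p-c_{p+1}$ lies between the extreme values of the nonincreasing vector $\tau_{p+1}-\tau_p$. It therefore takes at most $s_p+1$ values, and these differences determine the type of $g$. Finally, all tilts lie in $[1-b,b-1]$. ∎

#### 4.1.2 Corridors

Let $\pi_i(j)$ be the least $u$ attaining the minimum in (2). The *corridor* of $J$ at row $i$ is the interval $[\pi_i(j_0),\pi_i(j_1)]$. The *width* of an interval is the difference of its endpoints. Let $M_i(J)$ be the span of the vectors $A_i(u)$ with $u$ in the corridor.

**Lemma 3** *Each $\pi_i$ is nondecreasing. The restriction of $f_\ell$ to $J$ belongs to every $M_i(J)$, and $M_{i-1}(J)\subseteq M_i(J)$.*

**Proof** For a function satisfying the Monge inequality, the least minimizer in one variable is nondecreasing in the other. This gives the first assertion, and the second follows from (2).

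Let $C(u,v)$ be the distance from $(i-1,u)$ to $(i,v)$. It also satisfies the Monge inequality. Let $v(u,j)$ be the least minimizer in
$$A_{i-1}(u,j)=\min_v\{C(u,v)+A_i(v,j)\}.$$
It is nondecreasing in both $u$ and $j$.

The pairs $(u,v)$ minimizing $f_{i-1}(u)+C(u,v)+A_i(v,j)$ are closed under coordinatewise minima, again by the Monge inequality. The least such pair is $(\pi_{i-1}(j),\pi_i(j))$, so $v(\pi_{i-1}(j),j)=\pi_i(j)$. Hence, if $u$ is in the corridor at row $i-1$ and $j\in J$, then $v(u,j)$ is in the corridor at row $i$. Thus $A_{i-1}(u)\in M_i(J)$. ∎

### 4.2 A Large Span Forces the Preceding Letter

Let $A$ be the table of a suffix $y$, and let $A^c$ be the table of $cy$. We say that the letter $c$ *preserves* a span $M$ if every irreducible type of $M$ is the type of some column of $A^c$.

**Lemma 4** *Let $M$ be the span of $\{A(u):u\in U\}$, where $U$ is an interval of width $\omega$. If two different letters preserve $M$, then $|M|\le8b^2\theta^\omega$.*

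**Proof** We use the notation of Lemma 2. That lemma gives the result if $k\le3$, so assume $k\ge4$.

*Claim 1: if $1<p<k$ and a vector $g$ of type $\tau_p$ is a minimum of shifts of arbitrary columns of $A$, then it equals one of them.*

Let $\alpha=\min U$, and consider a term coming from a column $v<\alpha$. This term is at least $g$. Both $A(v)-A(\alpha)$ and $A(\alpha)-g$ are nondecreasing. So if the term equals $g$ at $j$, then $A(\alpha)-g$ is constant on $[j_0,j]$. We may therefore replace the term by the shift of $A(\alpha)$ that agrees with $g$ at $j_0$, without changing the minimum. Treat the columns to the right of $U$ symmetrically.

All terms now belong to $M$, so one of them equals $g$. It is not a replacement term, since those have tilt at most $\rho(\tau_1)$ or at least $\rho(\tau_k)$. This proves the claim.

Next, we have
$$A^c(u)=\min\Big\{A(u)+1,\ \ A(u+1)+1,\ \ \min_{v>u,\ o_v=c}\big(A(v)+v-u-1\big),\ \ A(0)+u+\kappa\Big\},\tag{4}$$
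where the second term is omitted if $u$ is the last column. Indeed, each term is the cost of a path. Conversely, consider the edge by which a path leaves its first row, and use the Lipschitz property of $A$.

- A vertical edge of cost $1$, or a diagonal edge into a column at most $u$, is no better than the first term.
- A mismatch into a column greater than $u$ is no better than the second term.
- The remaining edges give the last two terms.

Let $u_p$ be the last column of type $\tau_p$ in $A$. For a letter $c$ preserving $M$, let $u_p^c$ be the last such column in $A^c$. Suppose $1<p<k$ and put $u=u_p^c$. The last term of (4) has tilt at most $\rho(\tau_1)$. So Claim 1 gives one of three cases:

- **(V)** $A^c(u)=A(u)+1$;
- **(S)** $A^c(u)=A(u+1)+1$;
- **(M)** $A^c(u)=A(v)+v-u-1$ for some $v>u$ with $o_v=c$.

In each case the column on the right has type $\tau_p$, so $u_p^c\le u_p$. Say that $p$ *stays under $c$* if equality holds. This is possible only in case (V).

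For $2\le p\le k-2$, let $w_p=u_{p+1}-u_p$. By (3), $s_p\le2w_p$. Call the gap $p$ *full* if $s_p=2w_p$, and *slack* if $s_p\le2w_p-2$. In a full gap, every difference $A(u+1)-A(u)$ with $u_p\le u<u_{p+1}$ equals $1$ at $j_0$ and $-1$ at $j_1$.

*Claim 2: if gap $p$ is full, then $p$ stays under neither of the two letters, and $p+1$ stays under at least one.*

By (4), $A^c(u_p,j_1)\le A(u_p+1,j_1)+1=A(u_p,j_1)$. This excludes (V) at $u_p$, so $p$ does not stay.

The column $v=u_{p+1}$ is the only one of its type in $A$, because column $v-1$ has smaller tilt. Choose one of the two letters with $c\ne o_v$. Case (M) is then impossible for $p+1$. So is (S), because
$$A^c(v-1,j_0)\le A(v-1,j_0)+1=A(v,j_0).$$
Hence (V) holds at $v$, and $p+1$ stays.

*Claim 3: between any two full gaps there is a slack gap.*

Let $p<p'$ be full. Under some letter $c$, the index $p+1$ stays and $p'$ does not. So there is an index $t$ with $p<t<p'$ such that $t$ stays and $t+1$ does not. Applying (3) to $A^c$ gives
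$$s_t\le2(u_{t+1}^c-u_t^c)\le2(w_t-1).$$

*The bound.* A slack gap has $w_p\ge2$, since $s_p\ge1$. Therefore
$$s_p+1\le\begin{cases}2w_p+1\le(3/\theta)\,\theta^{w_p}&\text{for a full gap,}\\ 2w_p-1\le(\theta/3)\,\theta^{w_p}&\text{for a slack gap,}\\ 2w_p\le\theta^{w_p}&\text{otherwise.}\end{cases}$$
The right-hand inequalities follow by induction on $w_p$. The first is an equality at $w_p=1$. The second is an equality at $w_p=2$, precisely because $\theta^3=9$.

By Claim 3, full gaps outnumber slack gaps by at most one. Also $u_2,u_{k-1}\in U$, so the $w_p$ sum to at most $\omega$. The two outer gaps contribute at most $2b$ each. Lemma 2 now gives $|M|\le4b^2(3/\theta)\theta^\omega\le8b^2\theta^\omega$. ∎

### 4.3 Counting the Profiles

We describe a final profile by following its history backwards. While many spans are large, Lemma 4 supplies nearly all the input letters. Once few spans are large, few final profiles remain possible.

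**Proposition 5** *Fix an integer $\gamma\ge1$ and let $L=w^\gamma$. Let $|o|,r\le L$, and let $f_0$ be a nonnegative profile. Suppose that, for every $x$, the live columns of $f_0\cdot x$ lie in an interval of width $w$. Then the profiles $f_0\cdot x$ with $|x|\le L$ have at most*
$$\theta^w\,2^{O(w\log\log w/\log w)}$$
*different truncations. The implied constant depends only on $\gamma$.*

**Proof** Letters absent from $o$ all act alike, so we may assume $|\Sigma|\le L+1$. Let $b=\lfloor\frac12\log_3w\rfloor$ and $\nu=\lceil(w+1)/b\rceil$. Take $x$ of length $\ell\le L$ such that $f_\ell$ has a live column. We encode its truncation in three parts.

*Part 1: the blocks.* Record $\ell$, the first live column and its value. Starting at that column, take $\nu$ consecutive segments of $b$ columns. In each segment that contains a live column, the interval from its first to its last live column is a *block*. Record the blocks, and the increment of the truncation on entering each block after the first.

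There are at most $(L+1)^3(3b^2+1)^\nu$ possible records. Given this record, the types of $f_\ell$ on the blocks determine the truncation, from left to right.

*Part 2: a suffix of $x$.* Call a block $J$ *crowded at row $i$* if $|M_i(J)|>8b^2\theta^\omega$, where $\omega$ is the width of its corridor at that row. Let $i^*$ be the largest $i\in[1,\ell]$ at which fewer than $\nu/b$ blocks are crowded. Put $i^*=0$ if there is no such row.

At every row $i>i^*$, at least a fraction $1/b$ of the blocks are crowded. Repeatedly choose a block that is crowded at the largest number of these rows not yet covered. This yields a set $H$ of at most $1+b\ln L$ blocks that contains a crowded block for every row $i>i^*$.

Record $i^*$ and $H$. For each $J\in H$ and each of the at most $3^b$ Lipschitz types on $J$, record the first row, if any, at which that type belongs to $M_i(J)$. By Lemma 3, this specifies all the spans $M_i(J)$ for $J\in H$. Also record $x_i$ whenever $M_{i-1}(J)\ne M_i(J)$ for some $J\in H$. There are at most $3^b|H|$ such rows. This part takes
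$$O(b\,3^b\log^2L)=O(\sqrt w\log^3w)$$
bits.

We claim that these data determine $x_{i^*+1}\cdots x_\ell$. Let $i>i^*$, and suppose that the letters after $x_i$ are known. Then $A_i$ is known. If $x_i$ was not recorded, Lemma 2 shows that it preserves $M_i(J)=M_{i-1}(J)$ for every $J\in H$. One of these blocks is crowded at row $i$, so by Lemma 4 no other letter has this property. Thus $x_i$ is determined.

*Part 3: the types.* If $i^*=0$, we know all of $x$. Otherwise, record the corridors at row $i^*$. By (2), their endpoints are live columns of $f_{i^*}$. By Lemma 3, they form a nondecreasing sequence of at most $2\nu$ terms, lying in an interval of width $w$. So there are at most $(L+1)\binom{w+2\nu}{2\nu}=2^{O(\nu\log b)}$ choices, and the widths of the corridors sum to at most $w$.

Since $A_{i^*}$ is known, every span $M_{i^*}(J)$ is now known. It contains the restriction of $f_\ell$ to $J$. The blocks that are not crowded allow at most $(8b^2)^\nu\theta^w$ choices of types in total. The crowded ones allow at most $(3^b)^{\nu/b}=3^\nu$.

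Multiplying these bounds proves the result, because $\nu\log b=O(w\log\log w/\log w)$. ∎

### 4.4 Centres of Any Length

To remove the restriction on $|o|$, we shorten periodic factors. This is a familiar device for bounded edit distance; see, for example, Das et al. (2023). Here one shortening must work for all inputs at once.

**Theorem 6** *Uniformly in $q$ and $n$,*
$$S_q(n,r)\le(n+1)\,3^{4r/3}\,2^{O(r\log\log r/\log r)}.$$
*Uniformly in $q$ and $r$,*
$$U_q(m,r)\le3^{2m/3}\,2^{O(m\log\log m/\log m)}.$$

**Proof** For $\kappa=0$, all entries are at most $m$, and the profile of $x$ depends only on its last $2m$ letters. We may assume $r\le m$, and Proposition 5 with $w=m$ gives the second bound.

Now let $\kappa=1$. Let $N(r)$ be the maximum, over all alphabets, centres $o$ and lengths $i$, of the number of truncated profiles of strings of length $i$. It is finite, since only columns in $[i-r,i+r]$ can be live. We have
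$$S_q(n,r)\le(n+r+1)N(r)+1.$$
Choose $(o,i)$ attaining $N(r)$ with $i$ minimal. We may take $|o|=i+r$: later columns are not live, and appending letters to $o$ cannot decrease the count.

For an input $x$ of length $i$ and $r\le t\le i$, put
$$E_t(k)=\min\{r+1,\ d(x[t],o[t+k])\}\quad\text{for }|k|\le r,$$
and $E_t(k)=r+1$ for other $k$. For $t>r$ and $|k|\le r$,
$$E_t(k)=\min\{r+1,\ E_{t-1}(k)+[x_t\ne o_{t+k}],\ E_{t-1}(k+1)+1,\ E_t(k-1)+1\}.\tag{5}$$
So step $t$ depends on $o$ only through the window $o_{t-r}\cdots o_{t+r}$. By Proposition 1, $E_t$ is nondecreasing in $t$. It therefore changes at most $\Gamma=(2r+1)(r+1)$ times. Call the other steps *idle*, and let $\Delta=2r(\Gamma+2)$.

*The centre has no factor of length $\Delta$ with a period $p\le2r$.* Such a factor would contain the windows of $2r(\Gamma+1)$ consecutive steps. For every $x$, some $p$ consecutive steps among these are idle. Let $o'$ be obtained by shortening the factor by one period. Its sequence of windows is that of $o$ with $p$ consecutive windows inside the factor removed, and it does not matter which ones. Deleting the $p$ idle letters from $x$ therefore gives the same final vector $E$ with respect to $o'$. Thus $(o',i-p)$ also attains $N(r)$, a contradiction.

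If $i\le r+(\Gamma+1)\Delta=O(r^5)$, Proposition 5 applies directly with $w=2r$.

Otherwise, every $x$ has $\Delta$ consecutive idle steps among its last $(\Gamma+1)\Delta$. Let $E$ be the vector during these steps. Call $k$ a *bottom* if $E(k)\le\min\{r,E(k-1),E(k+1)\}$. By (5), a bottom satisfies $x_t=o_{t+k}$ at each of these steps. Two bottoms would give a periodic factor of the kind just excluded.

Hence either $E$ is identically $r+1$, or it has a unique bottom $k_0$. In the second case, every other entry at most $r$ has a smaller neighbour. It follows that
$$E(k)=\min\{r+1,\ h+|k-k_0|\}\quad\text{for some }h\text{ with }|k_0|\le h\le r.$$

There are polynomially many choices, in $r$, for $h$, $k_0$ and a time $t$ among the last $(\Gamma+1)\Delta$ at which this vector occurs. For each choice, the remaining computation is that of the centre $o_{t-r+1}\cdots o_{i+r}$ from the profile $f_0(j)=h+|j-r-k_0|$. Both this centre and the remaining input have length $O(r^5)$, and the live columns stay in an interval of width $2r$. Proposition 5 gives $N(r)\le\theta^{2r}2^{O(r\log\log r/\log r)}$. ∎

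## 5. Balls That Need Many States

### 5.1 From Profiles to States

Different truncations might be equivalent as states. A separator that every cheap alignment must respect prevents this. Li and Zheng (2021) use a string of fresh letters to pin an alignment in a similar way; we need only two letters.

**Lemma 7** *Let $\kappa=1$, $q\ge2$, and let $r$ be large enough. Let $W$ be a centre on $q$ letters with $|W|\le\frac32r^2$. Let $X$ be a set of strings of equal length, over the same alphabet, whose truncated profiles are distinct and each have a live column. Then, for $n\ge5r^2$,*
$$S_q(n,r)\ge\frac{n|X|}{10r^2}.$$

**Proof** Let $\sigma=0^{3r}(10^{3r})^{r+1}$, so that $|W\sigma|\le5r^2$. Let $k=\lfloor n/|W\sigma|\rfloor\ge n/(10r^2)$, and let $o$ be $(W\sigma)^k$ padded with zeros to length $n$. Write $o=y\sigma y'$, displaying the last of the $k$ separators.

Consider the strings $(W\sigma)^tx$ with $0\le t<k$ and $x\in X$. Any two of them can be named $v,v'$ so that, for some $j\le|y|$,
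$$e:=d(v,o[j])\le r\quad\text{and}\quad d(v',o[j])>e.$$
For equal values of $t$, cancel the common prefix. For different values, the lengths differ by more than $2r$, so no column is live for both.

Write $y=o[j]\,z$ and append $z\sigma y'0^{r-e}$ to both strings. The extension of $v$ belongs to $B_r(o)$. Suppose that the extension of $v'$ does too. Then $|v'z|$ and $|y|$ differ by at most $2r$.

In an optimal alignment, one of the $r+1$ ones of the displayed $\sigma$ is matched to a one of $o$, at a position differing by at most $r$. That position is within $3r$ of the corresponding one in the displayed separator of $o$, so it is that very one. Split the alignment there and cancel common prefixes and suffixes. Its cost is at least $d(v',o[j])+r-e>r$, a contradiction.

Hence the $k|X|$ strings reach different states in every DFA for $B_r(o)$. ∎

### 5.2 Two Registers in Three Columns

In this subsection $\kappa$ is arbitrary. The centre consists of *triples*,
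$$o=y_000\,y_100\,y_200\cdots,\qquad y_k\ne0.$$
For a profile $f$, put $z_{2k}=f(3k+1)$ and $z_{2k+1}=f(3k+2)$. Say that $f$ is *regular on $[k_0,k_1]$* if $z_{2k_0},\dots,z_{2k_1+1}$ is Lipschitz and
$$f(3k)\ge\min(z_{2k-1},z_{2k})\quad\text{for }k_0<k\le k_1.$$

**Lemma 8** *Let $f$ be regular on $[k_0,k_1]$ and let $c\ne0$. Put*
$$z^*_{2k}=z_{2k-1}+[c\ne y_k],\qquad z^*_{2k+1}=z_{2k}+1.$$
*If $z^*_{2k_0+1},\dots,z^*_{2k_1+1}$ is Lipschitz, then $f\cdot0c$ is regular on $[k_0+2,k_1]$, and its sequence there is $z^*$.*

**Proof** Let $f'=f\cdot0$ and $f''=f'\cdot c$. The matches give $f'(3k+2)=z_{2k}$ and $f'(3k+3)=z_{2k+1}$. For $k_0<k\le k_1$, regularity gives
$$f'(3k+1)=1+\min(z_{2k-1},z_{2k})\ge\max(z_{2k-1},z_{2k}).$$
So $f''(3k+2)\ge z_{2k}$ by Proposition 1, and (1) yields
$$f''(3k+3)=1+\min(z_{2k},z_{2k+1})\ge z_{2k+1}.$$
For $k_0+2\le k\le k_1$, we can now evaluate (1) at the other two columns:
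$$f''(3k+1)=z_{2k-1}+[c\ne y_k]=z^*_{2k},$$
$$f''(3k+2)=1+\min(z_{2k},z^*_{2k})=z^*_{2k+1}.$$
The last equality uses $z^*_{2k}\ge z^*_{2k+1}-1$. Finally,
$$f''(3k)=1+\min(z_{2k-2},z_{2k-1})\ge\min(z^*_{2k-1},z^*_{2k}).\qquad∎$$

After $t$ pairs $0c_1,\dots,0c_t$ have been read, define *register $p$* to be $z_{p+t}-t$. As long as the registers remain Lipschitz, Lemma 8 gives the following rule:

> Step $t$ subtracts $1$ from register $2k-t$ for each $k$ with $y_k=c_t$, and leaves the other registers unchanged.

Each step also raises the profile, which uses up the radius. We must therefore write many registers with each letter.

**Proposition 9** *For every $\varepsilon>0$ there is a constant $K$ such that the following holds for all large $N$. Suppose that all $y_k$ belong to $\{1,2\}$, and fix a window of $N$ consecutive triples. One can replace at most $K$ of the $y_k$ in the window by new letters so that the resulting centre has this property. For every profile $f$ whose values on the window differ by at most $K+1$, there are at least $9^{(1-\varepsilon)N}$ strings of a common length at most $\varepsilon N$ that lead from $f$ to profiles distinct on the window. These strings use only $0$, the new letters and one foreign letter $\#$.*

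**Proof** Number the triples of the window from $0$ to $N-1$, and number its columns and registers accordingly.

*Constants.* Choose integers $Z$ and $h$, and then an even integer $b\ge2hZ$. A *shape* is a Lipschitz map $e:\{0,\dots,b-1\}\to\{0,\dots,h\}$ that vanishes at both ends. Shapes are closed walks on a path of $h+1$ vertices with loops. Their number therefore grows in $b$ with base $1+2\cos(\pi/(h+2))$.

Let $Q$ be half the number of shapes, rounded down, and fix distinct shapes $e_0,\dots,e_{2Q-2}$. By taking $h$ and then $b$ large, we can make $(Q/3)^{1/b}$ as close to $3$ as we wish. All these numbers are independent of $N$.

Let $\Lambda$ be the largest multiple of $Qb$ with $(Z+9)\Lambda\le2N$. For $0\le\zeta<Z$, *zone* $\zeta$ consists of the registers in $[(7+\zeta)\Lambda,(8+\zeta)\Lambda)$. Divide each zone into *groups* of $Q$ *cells*, each cell having $b$ consecutive registers.

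*The new letters.* For each zone $\zeta$ and each $1\le s\le2h$, put
$$P_{\zeta,s}=(8+\zeta)\Lambda+4Qbs+2h\zeta+s.$$
For $0\le\delta\le2Q-2$, place a new letter $\langle\zeta,s,\delta\rangle$ at every $y_k$ such that
$$2k=P_{\zeta,s}+\delta b+i,\qquad0\le i<b,\qquad e_\delta(i)\ge\lceil s/2\rceil.$$
Notice that this forces $i\equiv s\pmod2$. A letter that receives no position is identified with $\#$. For large $N$, all these positions are distinct and lie in the window. There are at most $K=4hZQb$ of them.

*Making the profile almost flat.* First read $\#^{t_0}$, where $t_0=\lceil\sqrt N\rceil$, and let $g=f\cdot\#^{t_0}$. By Proposition 1, on the columns $I=[3t_0,3N)$ the profile $g$ is a shifted sliding minimum of values of $f$ from the window.

On any $t_0$ consecutive columns, such a sliding minimum is the minimum of a nondecreasing and a nonincreasing sequence. It therefore changes value at most $2(K+1)$ times there. So $g$ changes value only $O(\sqrt N)$ times on $I$.

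The profile $g$ need not be regular, so we enclose it between two that are. For $j\in I$, put
$$g^-(j)=\min_{u\in I}\big(g(u)+|\lfloor u/3\rfloor-\lfloor j/3\rfloor|\big),\qquad g^+(j)=\max_{u\in I}\big(g(u)-|\lfloor u/3\rfloor-\lfloor j/3\rfloor|\big).$$
Moving away from $I$, let $g^-$ decrease and $g^+$ increase by $1$ per column. Then $g^-\le g\le g^+$, and both $g^\pm$ are regular on $[t_0,N-1]$. On $I$, they agree with $g$ except within $O(K)$ columns of a change of $g$.

Call a group *clean* if all its registers, in both $g^-$ and $g^+$, have the same value. All but $O(\sqrt N)$ groups are clean.

*Writing.* We now read $2\Lambda$ pairs $0c_t$. For each clean group, choose a permutation $\pi$ of $\{0,\dots,Q-1\}$. We shall subtract the shape $e_\delta$, with $\delta=a+\pi(a)$, from cell $a$ of that group.

If the group is number $\mu\ge0$ in zone $\zeta$, this cell starts at register $p=(7+\zeta)\Lambda+(\mu Q+a)b$. For $s=1,\dots,2h$, set $c_t=\langle\zeta,s,\delta\rangle$ at the time
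$$t=P_{\zeta,s}+\delta b-p=\Lambda+4Qbs+2h\zeta+s+(\pi(a)-\mu Q)b.$$
At all other times, set $c_t=\#$.

These times lie in $[1,2\Lambda]$ for large $N$, and no two coincide. Indeed, $t\bmod b$ determines $\zeta$ and $s$, after which $\pi(a)-\mu Q$ determines $\mu$ and $a$.

For a given cell, the times increase with $s$. The $s$th one lowers exactly the registers $p+i$ with $i\equiv s\pmod2$ and $e_\delta(i)\ge\lceil s/2\rceil$. So at any moment, the amount subtracted from the cell lies between $\min(e_\delta,l-1)$ and $\min(e_\delta,l)$ for some $l\ge1$. Every such function is Lipschitz and vanishes at the ends of the cell.

Thus, starting from either $g^-$ or $g^+$, the registers stay Lipschitz and Lemma 8 applies at every step. After $t$ steps it covers the registers in $[2t_0+3t,2N-t)$, which include all the zones. At the end, each chosen shape has been subtracted.

The two evolutions agree on the clean groups. By monotonicity, the evolution from $g$ has the same values there. Hence different choices of permutations give different profiles on the window.

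*Counting.* Since $Q!\ge(Q/3)^Q$, the number of strings is at least
$$(Q/3)^{Z\Lambda/b-O(\sqrt N)},\qquad\text{where }Z\Lambda=\frac{2NZ}{Z+9}-O(1).$$
Their length is $t_0+4\Lambda\le\lceil\sqrt N\rceil+8N/(Z+9)$. Taking $Z$, $h$ and then $b$ large enough gives the result. ∎

### 5.3 The Upper Bounds Are Tight

For balls, it remains to produce a profile that is nearly flat, with height close to $r$, over almost $2r$ columns.

**Theorem 10** *For every $\varepsilon>0$ there is an alphabet size $q$ such that:*

- *$S_q(n,r)\ge n\,3^{(4/3-\varepsilon)r}$ for all large $r$ and all $n\ge5r^2$;*
- *$U_q(m,r)\ge3^{(2/3-\varepsilon)m}$ for all large $m$ and all $r\ge\varepsilon m$.*

**Proof** We use Proposition 9 with a parameter $\eta$ that is small compared with $\varepsilon$, and take $q=K+4$.

For the second assertion, let $N=\lfloor m/3\rfloor$. Take the pattern $(100)^N$, with the replacements of Proposition 9. After reading $(100)^N$ with $\kappa=0$, all entries lie in $[0,K+1]$. The proposition gives $9^{(1-\eta)N}$ distinct profiles with entries at most $K+1+\eta N\le r$. Padding the pattern to length $m$ keeps them distinct.

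For the first assertion, let $\kappa=1$ and
$$W=(100)^R(200)^R(100)^R(200)^R,\qquad x=(200)^R(100)^R(200)^R.$$
Call the displayed factors *parts*. Make the replacements of Proposition 9 in the last $N=2R$ triples of $W$. We claim that
$$3R\le d(x,W[j])\le3R+K+1\qquad\text{for }6R\le j\le12R.\tag{6}$$

For the upper bound, first ignore the replacements, and let $j=9R+3k$ with $|k|\le R$. Make $3|k|$ insertions or deletions at the start, and then follow a diagonal. Two aligned triples differ exactly when their parts have the same index, which happens $3(R-|k|)$ times. The total cost is $3R$. Every other column is adjacent to one of these, and the replacements add at most $K$.

For the lower bound, take an alignment path without leftward edges. Let $\mu$ be the maximum of $|i-j|$ over its vertices $(i,j)$. At least $\mu$ of its edges increase $|i-j|$. Each of these costs $1$ and leaves $\min(i,j)$ unchanged. So we may assume $\mu<3R$.

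Consider an integer $t\equiv1\pmod3$ such that
$$3Rs<t\le3R(s+1)-\mu\quad\text{for some }s\in\{0,1,2\}.$$
There are at least $3R-\mu$ such integers. For each of them, some edge of the path raises $\min(i,j)$ to $t$. If this edge is not diagonal, it costs $1$. If it is diagonal, it compares letters from parts with the same index. One of these letters is at position $t$, so it is not $0$. The two parts share no letter other than $0$, so the edge again costs $1$. The total cost is at least $3R$, which proves (6).

Choose $R$ maximal with $3R+K+1+2\eta R\le r$. Proposition 9 gives $3^{4(1-\eta)R}$ extensions of $x$, of equal length, whose profiles are distinct on the window. Each letter raises an entry by at most $1$, so the whole window stays live. Since $R=r/(3+2\eta)-O(1)$ and $|W|\le4r$, Lemma 7 completes the proof. ∎

### 5.4 Two Letters Suffice for the Conjecture

With two letters there are no rare symbols to write with. We use mostly zeros, and let the position of a single $1$ select what is written. Let $\varphi=(1+\sqrt5)/2$.

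**Theorem 11** *For every $\varepsilon\in(0,1)$, all large $r$, all $n\ge5r^2$ and all $q\ge2$,*
$$S_q(n,r)\ge n\,(\varphi^2-\varepsilon)^r.$$

**Proof** We build a binary centre $W$ and many binary inputs $x$. We use the edit graph with $\kappa=1$ and without leftward edges. Vertices are ordered coordinatewise.

*Reduced costs.* For a vertex $v=(i,j)$, put
$$p^+(v)=|W[j]|_0-i,\qquad p^-(v)=|x[i]|_0-j,$$
$$\Psi(v)=d(x[i],W[j])-|x[i]|_1-|W[j]|_1.$$
Call a diagonal edge that matches two ones a *crossing*. Then $\Psi$ is the distance from the origin for the following reduced costs.

| Edge | Reduced cost | Change of $(p^+,p^-)$ |
|---|---|---|
| horizontal, over a $0$ | $1$ | $(+1,-1)$ |
| vertical, over a $0$ | $1$ | $(-1,+1)$ |
| crossing | $-2$ | $(-1,-1)$ |
| any other | $0$ | neither increases |

*The data to be stored.* Fix positive integers $\alpha,\beta$. Let $G$ be a multiple of $\alpha$, chosen below, and put $t=\alpha G$ and $H=(\beta+2)G$. Divide the *ranks* $1,\dots,t$ into $G$ consecutive groups of size $\alpha$. For a rank $a$ in group $g\in[1,G]$, let $h_a=g(\beta+2)$.

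For each *side* $\pm$, choose a nondecreasing integer sequence $u_1^\pm,\dots,u_t^\pm$ with
$$h_a-\beta-2\le u_a^\pm\le h_a-2.$$
There are $\binom{\alpha+\beta}{\alpha}^{2G}$ choices. The input $x$ will depend on this choice, but $W$ will not.

Each crossing that ends at a vertex $(i,j)$ with $|i-j|\le r$ will receive a side and a rank $a$. Its *height* is $p^\pm-a$, evaluated at its end with the sign of its side.

*First phase.* Put ones in $x$ at positions $i_1,\dots,i_{t+1}$ and in $W$ at positions $j_1,\dots,j_t$, where
$$i_1=1,\qquad j_a=i_a+h_a+2a,\qquad i_{a+1}=j_a+h_a+2a+1.$$
The crossing ending at $(i_a,j_{a'})$ receives side $+$ and rank $a$ if $a'\ge a$. Otherwise it receives side $-$ and rank $a'$. Every such crossing of rank $a$ has height at least $h_a$. Equality holds at $(i_a,j_a)$ and at $(i_{a+1},j_a)$.

*Second phase.* The centre continues with $\alpha$ *rounds*. Each round has a *cluster* of $\alpha$ ones for each side and each vector $e\in\{0,\dots,\beta\}^\alpha$. Put
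$$\delta_l=\alpha+\beta+2+e_{l+1}-e_l\qquad(1\le l<\alpha).$$
On side $+$, successive ones of the cluster, read from left to right, have $\delta_1,\delta_2,\dots$ zeros between them. On side $-$, their positions, read from right to left, differ by $\delta_1,\delta_2,\dots$. Each cluster is preceded by $4r$ zeros, and $W$ ends with $4r$ zeros.

Divide the groups into *batches* of $\alpha$ consecutive groups. For each round $k$, side and batch, let $a_l$ be the $k$th rank of the $l$th group of the batch. Select the cluster of that round and side with $e_l=u^\pm_{a_l}-(h_{a_l}-\beta-2)$. The numbers $u^\pm_{a_l}+a_l$ then have successive differences $\delta_l$.

Consequently, a single one in $x$ can be placed so that its crossings with this cluster end at the values $p^\pm=u^\pm_{a_l}+a_l$. Give these crossings that side and the ranks $a_l$. On side $+$, the requirement prescribes the position of the one. On side $-$, it prescribes the number of zeros before it. Different batches using the same cluster prescribe different numbers, so we can place all these ones, cluster by cluster. All other letters of $x$ are zeros, and $|x|=|W|-r$.

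The two strings together contain $n_1=2t+2G+O(1)$ ones, independently of the data. Choose $G$ to be the largest multiple of $\alpha$ with $H+n_1\le r$. Thus
$$G=\frac{r}{2\alpha+\beta+4}-O(1).$$
Each string contains at most $n_1-t$ ones, so the crossings just prescribed have $|i-j|\le(H+t)+(n_1-t)\le r$. The runs of $4r$ zeros ensure that no further crossing has $|i-j|\le r$. They also ensure that the rounds occur in order in both strings.

On each side, the construction has two properties.

1. Every crossing of rank $a$ has height at least $u_a^\pm$. The unique second-phase crossing of that rank attains this value.
2. If a crossing $Y$ can precede a crossing $X$ on a path and $\operatorname{rank}Y\ge\operatorname{rank}X$, then $\operatorname{height}Y\ge\operatorname{height}X+2$.

The second property is vacuous when $X$ is in the first phase. If $X$ is in the second phase and has rank $a$, then $Y$ is in the first phase or in a later group. Either way, its height is at least $h_a\ge u_a^\pm+2$.

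*Reading the data.* Let $v$ be a vertex of the last row with $p=p^+(v)\in[0,H+t]$ and $|i-j|\le r$. There is such a vertex for each $p$, and it lies beyond all the crossings. Let $a(p)$ be the number of ranks $a$ with $u_a^++a\le p$. We claim that
$$\Psi(v)=p-a(p).\tag{7}$$
Note first that $p-a(p)\le H$, and that $p-a(p)\le u^+_{a(p)+1}$ if $a(p)<t$.

For the upper bound in (7), suppose that $v_1\le v_2$ and $p^+(v_1)\le p^+(v_2)$. Between these vertices, align each letter of $x$ with a zero of $W$, and skip the other letters of $W$. This has reduced cost at most $p^+(v_2)-p^+(v_1)$. So $\Psi-p^+$ does not increase from $v_1$ to $v_2$. Along a crossing, it decreases by at least $1$.

If $a(p)>0$, let $g$ be its group. Take the first-phase crossings $(i_a,j_a)$ for the ranks in the groups before $g$. Follow them by the second-phase crossings of side $+$ in group $g$, up to rank $a(p)$. These $a(p)$ crossings occur in order, with increasing values of $p^+$, all at most $p$. Hence $\Psi(v)\le p-a(p)$. The same holds with no crossings if $a(p)=0$.

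In particular, the edit distance at $v$ is at most $H+n_1\le r$. So its column is live, and an optimal path to $v$ stays in the band $|i-j|\le r$.

For the lower bound, define at every vertex $v'$
$$\Phi^\pm(v')=\min_Y\max\{\operatorname{height}Y,\ p^\pm(v')-\operatorname{rank}Y\}.$$
Here $Y$ ranges over the crossings of that side ending at or before $v'$, together with a dummy of rank and height $0$. Both functions are nonnegative and vanish at the origin.

Along every edge in the band, the change in $\Phi^++\Phi^-$ is at most the reduced cost. For edges other than crossings, this follows from the table. Consider a crossing of side $+$, rank $a$ and height $h$. At its end, $\Phi^+\le h$. At its start, $p^+=h+a+1$, so the terms of rank less than $a$ are at least $h+2$. So are the other terms, by property 2. Thus $\Phi^+$ drops by at least $2$, while $\Phi^-$ does not increase. Side $-$ is symmetric.

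Summing along an optimal path gives $\Psi(v)\ge\Phi^+(v)$. The terms of rank at most $a(p)$ are at least $p-a(p)$. By property 1, the others are at least $u^+_{a(p)+1}\ge p-a(p)$. This proves (7).

*Counting.* By (7), the truncated profile of $x$ determines $a(p)$ on $[0,H+t]$, and therefore the sequence $u^+$. The symmetric argument, using the crossings $(i_{a+1},j_a)$, shows that it determines $u^-$. We have obtained $\binom{\alpha+\beta}{\alpha}^{2G}$ distinct truncations.

The sum $\sum_\alpha\binom{k-\alpha}{\alpha}$ is the $(k+1)$st Fibonacci number. So for large $k$ there are positive $\alpha,\beta$ with $2\alpha+\beta=k$ and $\binom{\alpha+\beta}{\alpha}\ge\varphi^{k-1}/(k+1)$. Since $G=r/(k+4)-O(1)$, the base of our count tends to $\varphi^2$ as $k$ grows. Finally, $|W|\le2tr+O(r)\le r^2+O(r)$, so Lemma 7 applies. ∎

Since $\varphi^2>2$, this proves Conjecture 4 of Becerra-Bonache et al. (2008) for every alphabet with at least two letters and all $n\ge5r^2$. Bounded radii are covered by the trivial bound of $n$ states. Some condition relating $n$ to $r$ is necessary, because $(n+r+1)3^n+1$ states always suffice.

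## 6. Discussion and Conclusion

Theorems 6 and 10 give
$$\max_qS_q(n,r)=n\cdot3^{4r/3+o(r)}\quad(n\ge5r^2),\qquad\max_{q,r}U_q(m,r)=3^{2m/3+o(m)}.$$
For words of that length, the listener of the introduction therefore needs $\log_2n+(\frac43\log_23+o(1))\,r$ bits in the worst case, or about $2.11$ bits per permitted mistake.

The hard balls satisfy $r\le|o|$. They are thus among those that Becerra-Bonache et al. (2008) learn with a linear number of correction queries. The choice of representing a ball by its centre and radius is now justified: even over two letters, writing down a DFA for such a ball can take superpolynomial time.

Three questions remain open. The first is the exact base for a fixed alphabet. We have placed it between $\varphi^2$ and $3^{4/3}$, and shown that it approaches the upper value as the alphabet grows. The second is the behaviour of the minimal DFA when $n$ is proportional to $r$, where our separator is too long. The third concerns pattern matching: our lower bound counts the states of Ukkonen's construction, and we have not determined how many survive minimization.
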